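\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\e}{\mathsf{e}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\Acc}{Q_{\mathrm{acc}}}
\newcommand{\start}{\mathsf{start}}
\newcommand{\wait}{\mathsf{wait}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\acc}{acc}
\DeclareMathOperator{\Enc}{Enc}
\DeclareMathOperator{\Dec}{Dec}
\DeclareMathOperator{\Next}{Next}

\begin{document}

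\title[Undecidability of Synthesis for Delayed Diffusions]{Sampled-State Controller Synthesis is Undecidable for Incrementally Stable Delayed Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we show that incremental stability does not make controller synthesis solvable for stochastic systems with delay, even approximately and even if the whole state vector is measured exactly at every sampling instant. First, we fix any rational delay $\tau$ and sampling period $h$ with $0<\tau<h$, and any rational $\delta\in(0,1/2)$. We consider six-dimensional nonlinear delayed diffusions with one Brownian motion, a finite input set, zero initial condition, and a given quadratic incremental Lyapunov function. We prove that no algorithm separates those for which a finite-state controller enforces a continuous-time reach-and-stay specification with probability at least $1-\delta$ from those for which, under every sampled-state controller, the expected long-run fraction of time spent near the target is at most $\delta$. Hence no computable construction of symbolic models preserves the optimal probability of satisfaction within any error below $1/2$. Then, we show that the same problem is decidable if either the delay or the noise is absent. Moreover, for delayed jump-diffusions with computable coefficients, finitely many inputs, and such a Lyapunov function, we compute a finite table which uses additional samples of the state and is nearly optimal for a given Lipschitz long-run average reward. Finally, we give an example in which a single additional measurement raises the optimal probability from less than $0.01$ to $1$.
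\end{abstract}

\maketitle

\section{Introduction}
A symbolic model replaces a control system by a finite one, on which controllers for logical specifications can be computed and then carried back with a guarantee. Such a method should also be complete, at least approximately: if the specification can be enforced with a margin, a sufficiently fine model should find a controller. The usual hypothesis for this purpose is incremental stability. On bounded domains it yields approximately bisimilar models of any precision for non-probabilistic systems, both without delay \cite{PGT08} and with delay \cite{PPDT10}.

For stochastic systems without delay, symbolic models based on incremental stability were obtained in \cite{ZMMAL14,ZTA17}. Completeness has since been studied for fully observed discrete-time systems, up to small perturbations of the dynamics \cite{ML23} and over finite horizons \cite{GL26}. Jagtap and Zamani \cite{JZ} treated delay and noise together. They gave Lyapunov conditions for incremental stability of retarded jump-diffusions and constructed symbolic models for sampling periods longer than the delay. Their models describe the noise-free dynamics. The resulting guarantee covers a finite horizon and contains an error, due to the noise, which refinement does not remove. This leaves the question of whether some better construction makes synthesis complete for their class of systems.

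Sampling a delayed system hides part of its state, and partially observable Markov decision processes (POMDPs) are undecidable in general \cite{CL89,MHC03}. That fact does not answer the question. Its proof stores the state of an automaton in the plant for an arbitrarily long time, whereas an incrementally stable plant forgets its state. Indeed, several forms of forgetting make long-run values approximable: ergodicity when there are no observations \cite{CLSZ24}, a Doeblin condition on beliefs \cite{CLSZ26}, occasional revelation of the state \cite{ACL26}, and contraction of the filter \cite{DKY23}. The closest negative result known to us concerns two players: a hidden stochastic game with ergodic dynamics need not have a uniform value \cite[Theorem 6.4]{CLSZ26}.

This paper makes two contributions. The main one is a negative answer to the question above. Theorem~\ref{thm:main} shows that approximate synthesis from exact samples of the state is undecidable for six-dimensional delayed diffusions which satisfy the Lyapunov condition of \cite{JZ} with a quadratic function. The systems are nonlinear, have finitely many inputs and one Brownian motion, and start from zero. The specification is to reach a half-space and stay there, in continuous time. The result holds for every rational delay and sampling period with $0<\tau<h$. Along the way we show that the long-run value of a finite POMDP cannot be approximated even if its hidden state is drawn afresh, uniformly, at every step (Corollary~\ref{cor:pomdp}). The second contribution locates the obstruction. With finitely many additional samples of the state, nearly optimal controllers for Lipschitz long-run average rewards can be computed (Theorem~\ref{thm:pos}). It follows that the undecidable problem becomes decidable when either the delay or the noise is removed.

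The idea of the reduction is to let the controller remember what the plant forgets. In each period the plant draws a key from the noise, uses it to encrypt and authenticate the state of an automaton, and displays the result. It erases the key before the state is sampled and recovers it afterwards through the delay. The controller must return the displayed token, which it can neither read nor usefully alter.

Several ingredients are borrowed. The undecidable problem is that of Condon and Lipton \cite{CL89}. The cryptographic tools are the one-time pad \cite{Sha49} and affine authentication codes \cite{GMS74,WC81}. Handing encrypted and authenticated state to an untrusted party is a known technique for devices that hold a permanent key \cite{GO96,GISVW10}; here no key outlives the next period. Exact erasure by time-varying delayed feedback is familiar from finite-time stabilization \cite{Kar06}. The positive result uses the classical vanishing discount argument \cite{ABFGM93}.

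\section{Delayed Jump-Diffusion Systems}
\subsection{Notations}
We work on a probability space with a filtration $(\cF_t)_{t\ge0}$ satisfying the usual conditions. Identities between random variables hold almost surely, and all $\sigma$-fields contain the null sets. The Euclidean norm is $\|\cdot\|$, and $\|\xi\|_P^2=\xi^TP\xi$ for a positive definite matrix $P$. We put $\sat_{[a,b]}(r)=\min\{b,\max\{a,r\}\}$ and $\sat=\sat_{[0,1]}$. The standard normal distribution function is $\Phi$. For a c\`adl\`ag function $\zeta:[-\tau,0]\to\R^n$, called a \emph{segment}, we put
\[
\|\zeta\|_*^2=\|\zeta(0)\|^2+\int_{-\tau}^0\|\zeta(r)\|^2\diff r .
\]

\subsection{Delayed Jump-Diffusion Systems}
Let $W$ be an $(\cF_t)$-Brownian motion and $N$ an independent vector of independent $(\cF_t)$-Poisson processes with rates $\lambda_i$. We use the model of \cite[(2.2)]{JZ} with equal delays and, as in the example of that paper, finitely many inputs.

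\begin{definition}
A delayed jump-diffusion system (DJDS) is an equation in $\R^n$,
\begin{equation}\label{eq:djds}
\diff\xi=F(\xi,\tilde\xi,\upsilon)\diff t+G(\xi,\tilde\xi)\diff W+R(\xi,\tilde\xi)\diff N,
\qquad \tilde\xi(t)=\xi(t-\tau),
\end{equation}
where $\tau\ge0$, the input $\upsilon$ takes values in a finite set $\mathsf U$ of rational vectors, and $F,G,R$ are globally Lipschitz. Left limits are understood in the last term.
\end{definition}

Given a sampling period $h>0$, we call $[kh,(k+1)h)$ \emph{round} $k$, for $k\ge0$. An input is \emph{causal} if in each round $k$ it equals an $\cF_{kh}$-measurable variable $u_k$. A causal input and a square-integrable initial segment determine a unique solution. The initial segment is zero unless we say otherwise.

\subsection{Incremental Stability for DJDS}
For two triples $(\xi,\tilde\xi,u)$ and $(\xi',\tilde\xi',u')$, let $\Delta$ denote the difference between the values of a quantity at the two triples. The generator of $V=\|\Delta\xi\|_P^2$ along two solutions with common noise is
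\[
\mathcal LV=2\Delta\xi^TP\Delta F+\mathsf{Tr}(\Delta G^TP\Delta G)+\sum_i\lambda_i\big(\|\Delta\xi+\Delta R_i\|_P^2-\|\Delta\xi\|_P^2\big),
\]
where $R_i$ is the $i$th column of $R$.

\begin{definition}
A DJDS is \emph{contractive} if there are a positive definite $P$ and constants $\kappa_0>\kappa_1\ge0$ and $\kappa_2\ge0$ such that, for all pairs of triples,
\begin{equation}\label{eq:lyap}
\mathcal LV\le-\kappa_0\|\Delta\xi\|_P^2+\kappa_1\|\Delta\tilde\xi\|_P^2+\kappa_2\|\Delta u\|^2 .
\end{equation}
It is \emph{given effectively} by the set $\mathsf U$, rational values of $\tau,h,\lambda_i,P,\kappa_0,\kappa_1,\kappa_2$, a rational Lipschitz bound for $F,G,R$, and programs that evaluate $F,G,R$ at rational points to any precision.
\end{definition}

For linear systems, the matrix inequality of \cite[Lemma 2.7]{JZ} implies \eqref{eq:lyap}. In Section~\ref{sec:neg} we have $R=0$, and $G$ does not depend on $\tilde\xi$. In that case \eqref{eq:lyap} makes $V$ a $\delta$-ISS-M$_2$ Lyapunov function in the sense of \cite[Definition 2.4]{JZ}. The next lemma records that contractive systems forget exponentially fast, also under causal inputs.

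\begin{lemma}\label{lem:stab}
For an effectively given contractive DJDS one can compute $C,\mu>0$ such that the following hold for every causal input.
\begin{enumerate}
\item[(i)] Solutions $\xi,\xi'$ with this input and initial segments $\zeta,\zeta'$ satisfy $\EE\|\xi(t)-\xi'(t)\|^2\le C^2\e^{-\mu t}\EE\|\zeta-\zeta'\|_*^2$ for $t\ge0$.
\item[(ii)] The solution from zero satisfies $\EE\|\xi(t)\|^2\le C^2$ and $\EE\|\xi(t)-\xi(t')\|^2\le C^2|t-t'|$ for $t,t'\ge-\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\mu>0$ with $\mu+\kappa_1\e^{\mu\tau}<\kappa_0$, and put $V_t=\EE\|\xi(t)-\xi'(t)\|_P^2$. It\^o's formula and \eqref{eq:lyap} give
\[
\e^{\mu t}V_t\le V_0+\int_0^t\e^{\mu r}\big((\mu-\kappa_0)V_r+\kappa_1V_{r-\tau}\big)\diff r
\le V_0+\kappa_1\e^{\mu\tau}\int_{-\tau}^0V_r\diff r,
\]
which proves (i).

The generator of $\|\xi\|_P^2$ differs from $\mathcal LV$, evaluated at $(\xi,\tilde\xi,u)$ and $(0,0,u)$, by at most $C'(1+\|\xi\|+\|\tilde\xi\|)$. By Young's inequality it is therefore at most $-(\kappa_0-\kappa)\|\xi\|_P^2+(\kappa_1+\kappa)\|\tilde\xi\|_P^2+C''$, where $\kappa=(\kappa_0-\kappa_1)/3$. After decreasing $\mu$, the same calculation gives $\EE\|\xi(t)\|_P^2\le C''/\mu$. The bound on increments follows from this for $|t-t'|\ge1$, and from the linear growth of the coefficients and It\^o's isometry for $|t-t'|\le1$. All constants are explicit in the data.
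\end{proof}

\section{Controllers and Probabilistic Automata}
We use a large class of controllers for upper bounds and a small one for lower bounds.

\begin{definition}
A \emph{sampled-state controller} is a sequence of Borel maps
\[
u_k=\pi_k\big(\vartheta,\xi(0),\xi(h),\dots,\xi(kh)\big)\in\mathsf U,
\]
where $\vartheta$ is an $\cF_0$-measurable random seed. A \emph{finite-state controller} is a finite Mealy machine which, at time $kh$, reads $\xi(kh)+\epsilon_k$, with each coordinate rounded to the nearest integer in a fixed finite range, and outputs $u_k$. The \emph{measurement errors} $\epsilon_k\in[-1,1]^n$ may be any Borel functions of $\vartheta,\xi(0),\dots,\xi(kh)$.
\end{definition}

A finite-state controller together with its measurement errors is a sampled-state controller. Let $x$ denote the first coordinate of $\xi$. The specification is to reach the half-space $\{x\ge1\}$ and stay in it. For $\delta\in(0,1/2)$, consider two mutually exclusive properties of a DJDS.
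\begin{enumerate}
\item[$(\mathrm Y_\delta)$] There are a finite-state controller and a time $t_0$ such that, for all measurement errors, $\PP\{x(t)\ge1\text{ for all }t\ge t_0\}\ge1-\delta$.
\item[$(\mathrm N_\delta)$] Every sampled-state controller satisfies
\[
\limsup_{t\to\infty}\frac1t\int_0^t\PP\{x(r)\ge\tfrac12\}\diff r\le\delta .
\]
\end{enumerate}
By Fatou's lemma, $(\mathrm N_\delta)$ implies that $\PP\{x(t)\ge\frac12\text{ for all large }t\}\le\delta$ under every sampled-state controller. The \emph{$\delta$-synthesis problem} is to decide which of the two properties holds, for an effectively given contractive DJDS that is promised to have one of them. An algorithm for this problem is allowed margins in the target, in the probability, and in the measurements.

A \emph{probabilistic automaton} $\cA$ consists of a finite set $Q$ of states, an initial state $q_{\rm in}$, a set $\Acc\subseteq Q$, a finite alphabet $\mathsf A$, and a map $\varphi:Q\times\mathsf A\times\{0,1\}\to Q$. On reading $\sigma$ in state $q$, it tosses a fair coin $\gamma$ and moves to $\varphi(q,\sigma,\gamma)$. Let $\acc(w)$ be the probability that it is in $\Acc$ after reading the word $w$, and let $\val(\cA)=\sup_w\acc(w)$. We recall the theorem of Condon and Lipton \cite{CL89}. For this form, with transition probabilities in $\{0,\frac12,1\}$ and an arbitrary gap, see \cite[Theorem 1 and Section 4.3.3]{Rot24}.

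\begin{theorem}\label{thm:CL}
Let $\delta\in(0,1/2)$. No algorithm decides, for a probabilistic automaton promised to satisfy either $\val(\cA)>1-\delta$ or $\val(\cA)\le\delta$, which is the case.
\end{theorem}

\section{Undecidability of Synthesis for DJDS}\label{sec:neg}
\subsection{A Finite Protocol}\label{sec:prot}
Fix a probabilistic automaton $\cA$. Identify $Q$ with a proper subset of a finite field $\FF$, and choose $\bot\in\FF\setminus Q$. Add two letters $\start$ and $\wait$, and extend $\varphi$ to all $q\in\FF$ as follows. The letter $\start$ sends every $q$ to $q_{\rm in}$. The letter $\wait$ fixes every $q$. The letters of $\mathsf A$ fix every $q\notin Q$.

A \emph{key} is an element $K=(\alpha,\beta,\beta',\gamma)$ of $\mathsf K=\FF^3\times\{0,1\}$. A \emph{token} is an element $T=(t_1,t_2)$ of $\FF^2$. Define
\begin{align*}
\Enc(K,q)&=(q+\beta,\ \alpha q+\beta'),\\
\Dec(K,T)&=\begin{cases}t_1-\beta&\text{if }t_2=\alpha(t_1-\beta)+\beta',\\ \bot&\text{otherwise,}\end{cases}\\
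\Next(K,\sigma,T)&=\varphi\big(\Dec(K,T),\sigma,\gamma\big).
\end{align*}

The protocol uses two keys $K_k^0,K_k^1$ and a real random variable $D_k$ in each round, for a reason explained in the next subsection. We assume the following.
\begin{enumerate}
\item[(K)] The triple $(K_k^0,K_k^1,D_k)$ is $\cF_{(k+1)h}$-measurable and independent of $\cF_{kh}$. Its entries are independent, and both keys are uniform on $\mathsf K$.
\end{enumerate}
A \emph{command} $v=(\sigma,j,\hat T)$ consists of a letter, an index $j\in\{0,1\}$, and a token. Given commands $v_k=(\sigma_k,j_k,\hat T_k)$, put $q_0=\bot$ and
\begin{equation}\label{eq:prot}
q_k=\Next\big(K_{k-1}^{j_k},\sigma_k,\hat T_k\big)\quad(k\ge1),\qquad
T_k^j=\Enc\big(K_k^j,q_k\big)\quad(k\ge0).
\end{equation}
Let $\cG_k$ be the $\sigma$-field generated by $\vartheta$ and by $D_i,T_i^0,T_i^1$ for $i<k$.

\begin{lemma}\label{lem:prot}
Assume {\rm(K)}, and let each $v_k$ be $\cG_k$-measurable.
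\begin{enumerate}
\item[(i)] For every $k$, $\PP\{q_k\in\Acc\}\le\bar\nu:=\max\{\val(\cA),1/|\FF|\}$.
\item[(ii)] Suppose that $\sigma_1\sigma_2\cdots=\start\,w\,\wait\,\wait\cdots$ for a word $w$ over $\mathsf A$, and that $\hat T_k=T_{k-1}^{j_k}$ for $k\ge2$. Then $q_k=q_{|w|+1}$ for all $k>|w|$, and $\PP\{q_{|w|+1}\in\Acc\}=\acc(w)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By induction, $q_k$ is $\cF_{kh}$-measurable and $\cG_k\subseteq\cF_{kh}$. For each fixed $q$, the map $K\mapsto(\alpha,\gamma,\Enc(K,q))$ is a bijection from $\mathsf K$ onto $\FF\times\{0,1\}\times\FF^2$. Hence the five variables
\[
D_k,\quad T_k^0,\quad T_k^1,\quad(\alpha_k^0,\gamma_k^0),\quad(\alpha_k^1,\gamma_k^1)
\]
and the $\sigma$-field $\cF_{kh}$ are jointly independent, and the last four variables are uniform. This has two consequences.
\begin{enumerate}
\item[(a)] The conditional laws of $q_k$ given $\cG_{k+1}$ and given $\cG_k$ agree.
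\item[(b)] Given $\cG_{k+1}$ and $q_k$, the components $(\alpha,\gamma)$ of $K_k^{j_{k+1}}$ are uniform.
\end{enumerate}

For $q\in Q$, let $\nu(q)$ be the value of $\cA$ started at $q$, and put $\nu=0$ outside $Q$. Then $\nu=1$ on $\Acc$, and
\begin{equation}\label{eq:super}
\tfrac12\nu(\varphi(q,\sigma,0))+\tfrac12\nu(\varphi(q,\sigma,1))\le\nu(q)\qquad(q\in\FF,\ \sigma\ne\start).
\end{equation}
We prove by induction that $\EE[\nu(q_k)\mid\cG_k]\le\bar\nu$, which gives (i). This holds for $k=0$. For the step, put $(d_1,d_2)=\hat T_{k+1}-T_k^{j_{k+1}}$ and distinguish three $\cG_{k+1}$-measurable events.

If $\sigma_{k+1}=\start$, then $\nu(q_{k+1})=\val(\cA)$.

If $\sigma_{k+1}\ne\start$ and $(d_1,d_2)=0$, then $q_{k+1}=\varphi(q_k,\sigma_{k+1},\gamma)$. By (b), \eqref{eq:super}, and (a), we have $\EE[\nu(q_{k+1})\mid\cG_{k+1}]\le\EE[\nu(q_k)\mid\cG_k]\le\bar\nu$.

If $\sigma_{k+1}\ne\start$ and $(d_1,d_2)\ne0$, then $q_{k+1}=\bot$ unless $\alpha d_1=d_2$. At most one $\alpha$ solves this equation, so (b) gives $\EE[\nu(q_{k+1})\mid\cG_{k+1}]\le1/|\FF|$.

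Under the hypotheses of (ii), $q_1=q_{\rm in}$ and every later step is of the second kind. By (b), its coin is fair given $q_k$. Thus $q_k$ has the law of the state of $\cA$ after the letters read so far, and $\wait$ leaves it unchanged.
\end{proof}

The protocol already has a consequence for finite systems. As in \cite{CLSZ26,ACL26}, a POMDP draws its next state and its signal jointly, given the current state and action. Its rewards are not observed. Its value is the supremum over strategies of the lower limit of the expected average rewards.

\begin{corollary}\label{cor:pomdp}
Let $\varepsilon<1/2$. No algorithm approximates within $\varepsilon$ the value of finite POMDPs with rewards in $\{0,1\}$, even if the hidden states are independent and uniformly distributed under every strategy.
\end{corollary}

\begin{proof}
Take $\mathsf K$ as the state set, with uniform initial law, and the pairs $(\sigma,\hat T)$ as actions. In state $K$, put $q=\Next(K,\sigma,\hat T)$, pay $1$ exactly when $q\in\Acc$, draw the next state $K'$ uniformly, and emit the signal $\Enc(K',q)$. This is \eqref{eq:prot} from round $1$ on, with $j_k=0$. By Lemma~\ref{lem:prot} the value lies in $[\val(\cA),\bar\nu]$. Apply Theorem~\ref{thm:CL} with $1/|\FF|\le\delta<1/2-\varepsilon$.
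\end{proof}

Thus ergodicity of the state transitions, which gives approximability in the absence of observations \cite{CLSZ24}, does not give it in their presence.

\subsection{Keys from Continuous Noise}
The protocol must run for arbitrarily long, so we cannot afford a positive error probability per round. However, a continuous function of a Gaussian variable is never uniform on a finite set with more than one element. We therefore extract two keys whose discontinuities are far apart. The variable $D$ tells the controller which key is safe to use and reveals nothing else.

Identify $\mathsf K$ with $\{0,\dots,\mathsf n-1\}$, where $\mathsf n=|\mathsf K|$. For $\theta\in[0,1]$ write $\mathsf n^2\theta=I+r$, with $I$ an integer and $r\in[0,1)$, and define
\begin{gather*}
K^0(\theta)=\lfloor I/\mathsf n\rfloor\bmod\mathsf n,\qquad
K^1(\theta)=\lfloor I+r+\tfrac12\rfloor\bmod\mathsf n,\\
D(\theta)=8\min\{r,1-r\},\qquad
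\eta^0(\theta)=\sat(D(\theta)),\qquad
\eta^1(\theta)=\sat(4-D(\theta)).
\end{gather*}
Note that $\eta^0=1$ when $D\ge1$, and $\eta^1=1$ when $D\le3$.

\begin{lemma}\label{lem:key}
If $\theta$ is uniform on $[0,1]$, then $K^0(\theta),K^1(\theta),D(\theta)$ are independent and both keys are uniform. Moreover, for $j\in\{0,1\}$ and $K\in\mathsf K$, the function $\eta^j(\theta)\mathbf 1\{K^j(\theta)=K\}$ is continuous and piecewise affine, with slopes bounded in absolute value by $8\mathsf n^2$.
\end{lemma}

\begin{proof}
Given $r$, the two base-$\mathsf n$ digits of $I$ are independent and uniform. The key $K^0$ is the high digit, and $K^1$ is the low digit plus $\mathbf 1\{r\ge\frac12\}$ modulo $\mathsf n$. Since $D$ is a function of $r$, the first claim follows. The function $K^0$ jumps only where $r=0$, and there $\eta^0=0$. The function $K^1$ jumps only where $r=\frac12$, and there $\eta^1=0$. This gives the second claim.
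\end{proof}

\subsection{Realization of the Protocol by a DJDS}\label{sec:real}
In this subsection we assume that $\tau,h$ are rational and
\begin{equation}\label{eq:norm}
\tau\ge6,\qquad h\ge\tau+5 .
\end{equation}
A change of time scale will remove \eqref{eq:norm}. The state is $\xi=(x,c,z,y)\in\R^6$, with $y\in\R^3$. Here $x$ is the regulated coordinate, $c$ is a clock, $z$ holds the keys, and $y$ displays the tokens. An input is a pair $u=(b,v)$ of a bit and a command, with the commands numbered by integers. A tilde denotes a delayed value.

We first define some functions of $(\xi,\tilde\xi,u)$. Put $S(r)=-\ln\sat_{[\e^{-2h},1]}(r)$ and
\begin{gather*}
s=S(|c-b|),\qquad s^\circ=S(\min\{|c|,|1-c|\}),\qquad \tilde s=S(\min\{|\tilde c|,|1-\tilde c|\}),\\
Z=\sat(\e^{s^\circ}z),\qquad \tilde Z=\sat(\e^{\tilde s}\tilde z).
\end{gather*}
We call $s$ the \emph{phase}. The function $s^\circ$ does not involve the input, and for all $c\in\R$ and $b\in\{0,1\}$,
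\begin{equation}\label{eq:ss}
s\ge1\quad\Longrightarrow\quad s^\circ=s .
\end{equation}
Let $\Theta(Z)=\Phi\big(5\sqrt3\,\ln\frac{Z}{1-Z}\big)$, with $\Theta(0)=0$ and $\Theta(1)=1$. Number the tokens by $\#T\in\{1,\dots,|\FF|^2\}$. For $v=(\sigma,j,\hat T)$, put $\theta=\Theta(Z)$, $\tilde\theta=\Theta(\tilde Z)$, and
\begin{gather*}
q=\Next(K^j(\tilde\theta),\sigma,\hat T),\qquad
a=\sat(h-\tilde s)\,\eta^j(\tilde\theta),\qquad
B=a\,\mathbf 1\{q\in\Acc\},\\
H=\Big(a\,\eta^0(\theta)\,10^{\#\Enc(K^0(\theta),q)},\ \ a\,\eta^1(\theta)\,10^{\#\Enc(K^1(\theta),q)},\ \ 10D(\theta)\Big).
\end{gather*}
Finally, let $p_i(s)=\max\{0,2-|4(s-i)-2|\}$. This pulse vanishes outside $(i,i+1)$, is bounded by $2$, and satisfies $\int p_i=1$ and $\int p_i^2=4/3$.

With $M=\e^{h+5}$, the system $\Sigma_\cA$ is
\begin{align}
\dot c={}&-c+b,\label{eq:c}\\
\diff z={}&\Big[-z+\e^{-s}\Big(\tfrac12p_1(s)+\tfrac1{200}p_2(s)^2Z(1-Z)(1-2Z)\label{eq:z}\\
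&\qquad-p_{h-1}(s)\sat(\e^{s-\tau}\tilde z)\Big)\Big]\diff t
+\tfrac1{10}\e^{-s^\circ}p_2(s^\circ)Z(1-Z)\diff W,\nonumber\\
\dot y={}&-y+\e^{h-s}p_3(s)H,\label{eq:y}\\
\dot x={}&-x+\e^{-s}\Big(\e^hp_3(s)B+p_{h-1}(s)\big(M-\sat_{[0,M]}(\e^{s-\tau}\tilde x)\big)\Big),\label{eq:x}
\end{align}
where $W$ is scalar. The pulses $p_1,p_2$ create the keys, $p_3$ performs one step of the protocol, and $p_{h-1}$ erases the secret values before the next sample.

\begin{lemma}\label{lem:contr}
The system $\Sigma_\cA$ is a contractive DJDS, and its effective description can be computed from $\cA,\FF,\tau,h$.
\end{lemma}

\begin{proof}
Write the drift as $-\xi+f$. The functions $s,s^\circ,\tilde s$ are Lipschitz with values in $[0,2h]$. In each saturated product, the variable $z$, $\tilde z$, or $\tilde x$ may first be saturated to a bounded interval without changing the value. Hence these products are Lipschitz. With $r=\ln\frac Z{1-Z}$, the derivative $\Theta'=5\sqrt3\,\Phi'(5\sqrt3\,r)(2+2\cosh r)$ is bounded. For each command, $B$ and the first two entries of $H$ are finite linear combinations of products of $\sat(h-\tilde s)$ with functions from Lemma~\ref{lem:key}. Thus $f$ and $G$ are bounded, Lipschitz, and computable. Since $\mathsf U$ is finite, we can compute an integer $L\ge1$ which is a Lipschitz constant for both, in all variables including $u$.

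The system is a cascade apart from a few small terms. We have $f_c=b$. The component $f_z$ depends only on $c,z,\tilde z,u$. By \eqref{eq:ss} its Lipschitz constant in $z$ is at most $0.02$, and in $\tilde z$ it is at most $2\e^{-\tau}\le0.005$. The only nonzero entry of $G$ depends only on $c,z$, with constant at most $0.2$ in $z$. The pair $(f_x,f_y)$ does not depend on $x,y,\tilde y$, and its constant in $\tilde x$ is at most $0.005$.

Put $\Gamma=100L$ and $\|\xi\|_P^2=x^2+\|y\|^2+\Gamma^2z^2+\Gamma^4c^2$. With $d=\|\Delta\xi\|_P$ and $\tilde d=\|\Delta\tilde\xi\|_P$, these bounds give
\begin{align*}
\Gamma|\Delta f_z|&\le0.03d+0.005\tilde d+\Gamma L\|\Delta u\|,\\
\|\Delta(f_x,f_y)\|&\le0.02d+0.025\tilde d+L\|\Delta u\|,
\end{align*}
and $\|\Delta G\|_P\le0.21d$. Therefore
\begin{align*}
\mathcal LV&\le-2d^2+2d\big(0.05d+0.03\tilde d+3\Gamma^2\|\Delta u\|\big)+0.05d^2\\
&\le-d^2+0.03\tilde d^2+18\Gamma^4\|\Delta u\|^2 .\qedhere
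\end{align*}
\end{proof}

Now fix a causal input $u_k=(b_k,v_k)$ and put $b_{-1}=0$. Call round $k$ \emph{active} if $b_k\ne b_{k-1}$. By \eqref{eq:c}, $c$ stays in $[0,1]$ and $|c(kh)-b_{k-1}|\le\e^{-h}$. In an inactive round we therefore have $s=s^\circ\ge h$, and all pulses vanish. In an active round,
\begin{equation}\label{eq:phase}
s(t)=t-kh+\iota_k,\qquad\text{where }\ \e^{-\iota_k}=|c(kh)-b_k|\in[0.9,1].
\end{equation}
Put $\iota_k=0$ for inactive rounds. In both cases $\iota_k\in[0,1)$ is a function of $b_0,\dots,b_k$. Define
\[
\theta_k=\Phi\Big(\frac{\sqrt3}2\int_{kh}^{(k+1)h}p_2(t-kh+\iota_k)\diff W(t)\Big).
\]
Given $\cF_{kh}$, the integral is centered normal with variance $4/3$. Thus $\theta_k$ is uniform and independent of $\cF_{kh}$. By Lemma~\ref{lem:key}, the variables $K_k^j=K^j(\theta_k)$ and $D_k=D(\theta_k)$ satisfy (K). Define $q_k$ and $T_k^j$ by \eqref{eq:prot}.

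Put $a_k=\eta^{j_k}(\theta_{k-1})$ if $k\ge1$ and rounds $k-1$ and $k$ are both active, and $a_k=0$ otherwise. Let $B_k=a_k\mathbf 1\{q_k\in\Acc\}$. Let $H_k=0$ in inactive rounds, and in active rounds let
\begin{equation}\label{eq:Hk}
H_k=(H_k^0,H_k^1,H_k^2)=\big(a_k\eta^0(\theta_k)10^{\#T_k^0},\ a_k\eta^1(\theta_k)10^{\#T_k^1},\ 10D_k\big).
\end{equation}
The next lemma solves the equations in terms of these variables.

\begin{lemma}\label{lem:round}
For every causal input and every $k\ge0$, the solution from zero satisfies the following.
\begin{enumerate}
\item[(i)] $z((k+1)h)=0$ and $y((k+1)h)=\e^{-h}y(kh)+\e^{-\iota_k}H_k$.
\item[(ii)] $x((k+1)h)$ equals $\e^{5-\iota_k}$ if round $k$ is active, and $\e^{-h}x(kh)$ otherwise.
\item[(iii)] If $B_k=1$, then $x\ge1$ throughout round $k$.
\item[(iv)] If $B_k=0$, then $x(t)<\frac12$ for $kh+6\le t\le(k+1)h-2$.
\end{enumerate}
\end{lemma}

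\begin{proof}
We argue by induction on $k$, and prove in addition that in an active round
\begin{equation}\label{eq:hold}
\Theta(Z(t))=\theta_k\qquad\text{whenever }3\le s(t)\le h-1 .
\end{equation}
At the start of the round we have $z(kh)=0$ and $0\le x(kh)\le\e^5$. If the round is inactive, then $x,y,z$ decay at rate one and $B_k=0$, so all claims hold. Suppose that it is active. By \eqref{eq:phase} we may use $s$ as the time variable. Multiplying by $\e^s$ removes the linear terms from \eqref{eq:z}--\eqref{eq:x}.

\emph{Creating the keys.} While $s\le1$, the drift and the diffusion in \eqref{eq:z} both vanish at $z=0$. By uniqueness, $z$ stays zero. From then on $s^\circ=s$. On $1\le s\le2$ the pulse $p_1$ raises $\e^sz$ to $\frac12$. On $2\le s\le3$, It\^o's formula and uniqueness show that
\[
\e^{s}z=\frac1{1+\e^{-A/10}},\qquad\text{where }A(t)=\int_{kh}^tp_2(s(r))\diff W(r).
\]
On $3\le s\le h-1$ the product $\e^sz$ keeps a constant value $Z_k\in(0,1)$, and $\Theta(Z_k)=\Phi(\frac{\sqrt3}2A)=\theta_k$. This proves \eqref{eq:hold}.

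\emph{One step of the protocol.} Let $3\le s(t)\le4$. By \eqref{eq:norm} and \eqref{eq:phase},
\[
7\le(t-\tau)-(k-1)h\le h-2 .
\]
If $k=0$ or round $k-1$ is inactive, then $\tilde s\ge h$ and $a=0$. Otherwise $\tilde s=s(t-\tau)\in[7,h-1]$, and \eqref{eq:hold} for round $k-1$ gives $\tilde\theta=\theta_{k-1}$. Then $a=a_k$ and $q=q_k$. In both cases $B=B_k$ and $H=H_k$ on the support of $p_3$. Hence $\e^sy$ increases by $\e^hH_k$ during the round. The round ends at phase $h+\iota_k$, and the formula for $y$ follows. Similarly, on $4\le s\le h-1$,
\[
\e^sx=X_k:=\e^{\iota_k}x(kh)+\e^hB_k\in[0,M].
\]

\emph{Erasure.} For $h-1\le s\le h$, the time $t-\tau$ lies in the same round, at phase $s-\tau\in[4,h-1]$. Thus $\e^{s-\tau}\tilde z=Z_k$ and $\e^{s-\tau}\tilde x=X_k$. Since $\int p_{h-1}=1$, the product $\e^sz$ moves from $Z_k$ to $0$, and $\e^sx$ rises from $X_k$ to $M$. Both are constant for the rest of the round. This completes (i) and (ii).

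\emph{The regulated coordinate.} The product $\e^sx$ is nondecreasing during the round. If $B_k=1$, then round $k-1$ was active, so $x(kh)\ge\e^4$ and $x(t)\ge1$ for $t\le kh+4$. For $4\le s\le h$ we have $x\ge\e^{h-s}\ge1$, and for $s\ge h$ we have $x\ge\e^4$. This proves (iii). If $B_k=0$, then on the interval in (iv) we have $s\le h-1$ and $x(t)=\e^{-(t-kh)}x(kh)\le\e^{-1}$.
\end{proof}

\subsection{Undecidability and Symbolic Models}
We now combine the protocol with its realization.

\begin{theorem}\label{thm:embed}
From rational numbers $0<\tau<h$ and $\delta\in(0,1/2)$ and a probabilistic automaton $\cA$, one can compute an effectively given contractive DJDS with delay $\tau$, sampling period $h$, dimension six, one Brownian motion, and no jumps, which has the following properties when started from zero.
\begin{enumerate}
\item[(i)] For every word $w$ there is a finite-state controller such that, for all measurement errors,
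\[
\PP\{x(t)\ge1\text{ for all }t\ge(|w|+1)h\}\ge\acc(w).
\]
\item[(ii)] Every sampled-state controller satisfies
\begin{align*}
\PP\{x(t)\ge\tfrac12\text{ for all large }t\}&\le\max\{\val(\cA),\delta\},\\
\limsup_{t\to\infty}\frac1t\int_0^t\PP\{x(r)\ge\tfrac12\}\diff r&\le\max\{\val(\cA),\delta\}+\delta .
\end{align*}
\end{enumerate}
In particular, if $\val(\cA)\ge\delta$, then the supremum over sampled-state controllers of the probability of reaching $\{x\ge1\}$ and staying there is exactly $\val(\cA)$.
\end{theorem}

\begin{proof}
Let $\omega$ be a positive integer. If $\xi$ solves a DJDS without jumps, with delay $\omega\tau$ and period $\omega h$, then $\xi(\omega t)$ solves one with delay $\tau$, period $h$, and coefficients $\omega F$ and $\sqrt\omega\,G$. Inequality \eqref{eq:lyap} is multiplied by $\omega$, and (i) and (ii) are unaffected. Taking $\omega$ large, we may assume \eqref{eq:norm} and $h\ge8/\delta$. Choose $|\FF|>\max\{|Q|,1/\delta\}$ and consider $\Sigma_\cA$, which is contractive by Lemma~\ref{lem:contr}.

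To prove (ii), fix a sampled-state controller. We claim that $\xi(ih)$ and $u_i$ are $\cG_k$-measurable for all $i\le k$. This holds for $k=0$. Suppose that it holds for $k$. By \eqref{eq:c} and Lemma~\ref{lem:round}(i),(ii), the values of $x,c,z$ at time $(k+1)h$ are functions of $b_0,\dots,b_k$. Each $\eta^j(\theta)$ is a function of $D(\theta)$. Hence \eqref{eq:Hk} expresses $H_k$ through $u_0,\dots,u_k$ and $D_{k-1},D_k,T_k^0,T_k^1$. It follows that $y((k+1)h)$, and then $u_{k+1}$, are $\cG_{k+1}$-measurable. This proves the claim.

Lemma~\ref{lem:prot}(i) now gives $\PP\{q_k\in\Acc\}\le\bar\nu\le\max\{\val(\cA),\delta\}$ for every $k$. If $q_k\notin\Acc$, then $B_k=0$. By Lemma~\ref{lem:round}(iv), the expected time in round $k$ during which $x\ge\frac12$ is therefore at most $h\bar\nu+8$. This gives the second inequality. By the same lemma, if $x(t)\ge\frac12$ for all large $t$, then $q_k\in\Acc$ for all large $k$. Fatou's lemma gives the first inequality.

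To prove (i), let the controller alternate the bit, starting with $b_0=1$, so that all rounds are active. Let $v_0$ and $\hat T_1$ be fixed arbitrarily, and let the letters be as in Lemma~\ref{lem:prot}(ii). By Lemma~\ref{lem:round}(i), the entries of $y(kh)$ lie in $[0,2\cdot10^{|\FF|^2}]$. With a sufficiently large range, the reading $\hat y_k$ of $y(kh)$ thus has error at most $3/2$ in each entry. At time $(k+1)h$ the controller forms $\hat H_k=\hat y_{k+1}-\e^{-h}\hat y_k$, which satisfies, entry by entry,
\[
0.9H_k-2\le\hat H_k\le H_k+2 .
\]
It chooses $j_{k+1}=0$ if $\hat H_k^2\ge20$, and $j_{k+1}=1$ otherwise. In the first case $D_k\ge1$, and in the second $D_k\le3$. Hence $a_{k+1}=\eta^{j_{k+1}}(\theta_k)=1$ for all $k\ge0$.

For $k\ge1$ and $j=j_{k+1}$, formula \eqref{eq:Hk} now gives $H_k^j=10^{\#T_k^j}$. The intervals $[0.9\cdot10^i-2,\,10^i+2]$, $i\ge1$, are disjoint. The controller therefore recovers $T_k^j$ without error and sends it as $\hat T_{k+1}$. It needs to store only the last reading, the last bit, and its position in $\start\,w$, so it is a finite Mealy machine. By the claim above, its commands are $\cG_k$-measurable. Lemma~\ref{lem:prot}(ii) shows that, with probability $\acc(w)$, we have $B_k=1$ for all $k>|w|$. Lemma~\ref{lem:round}(iii) completes the proof.
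\end{proof}

The main result of the paper follows.

\begin{theorem}\label{thm:main}
Fix rational numbers $0<\tau<h$ and $\delta\in(0,1/2)$. The $\delta$-synthesis problem is undecidable for effectively given contractive DJDS with delay $\tau$, sampling period $h$, and zero initial segment. It is already undecidable for systems of dimension six with one Brownian motion and no jumps.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:embed} with $\delta/2$ in place of $\delta$. If $\val(\cA)>1-\delta/2$, the resulting system satisfies $(\mathrm Y_\delta)$. If $\val(\cA)\le\delta/2$, it satisfies $(\mathrm N_\delta)$. Theorem~\ref{thm:CL} gives the claim.
\end{proof}

The consequence for symbolic models does not depend on which relation is required between a system and its model.

\begin{corollary}
Consider the six-dimensional systems of Theorem~\ref{thm:main} under sampled-state controllers.
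\begin{enumerate}
\item[(i)] Let $\varepsilon<1/2$. No algorithm constructs, for each system, a finite Markov decision process with rational data whose optimal reach-and-stay probability is within $\varepsilon$ of that of the system. The same holds for the optimal expected long-run fraction of time in the target.
\item[(ii)] Suppose that a procedure always halts, and either reports failure or returns a sampled-state controller with $\PP\{x(t)\ge\frac12\text{ for all large }t\}>\delta$. Then it reports failure on some system that satisfies $(\mathrm Y_\delta)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Both optimal values in (i) are at least $1-\delta$ under $(\mathrm Y_\delta)$ and at most $\delta$ under $(\mathrm N_\delta)$. For finite Markov decision processes they are computable. An algorithm as in (i) would thus solve the $\delta$-synthesis problem for $\delta<1/2-\varepsilon$. A procedure as in (ii) must report failure under $(\mathrm N_\delta)$. If it never did so under $(\mathrm Y_\delta)$, it would solve the $\delta$-synthesis problem.
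\end{proof}

\begin{remark}
The construction uses nonlinear coefficients, degenerate noise, exact cancellations, and a specification that constrains the state between samples. The input set, the Lipschitz constant, and the matrix $P$ vary with $\cA$. We make no claim about linear systems, nondegenerate noise, or generic perturbations of the coefficients.
\end{remark}

\section{Synthesis with Additional Samples}
We now keep the input constant in each round, but let the controller measure the state more often. Let $\ell:\R^n\to[0,1]$ be a computable reward with a given Lipschitz constant $L_\ell$. For a causal input, put $\bar\ell(t)=\frac1t\int_0^t\EE\,\ell(\xi(r))\diff r$.

\begin{theorem}\label{thm:pos}
Consider an effectively given contractive DJDS with any $\tau\ge0$ and $h>0$, started from zero. From the system, $\ell$, and a rational $\varepsilon>0$, one can compute a rational $\ell_*$, an integer $m$, and a finite table with the following properties.
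\begin{enumerate}
\item[(i)] Every causal input satisfies $\limsup_{t\to\infty}\bar\ell(t)\le\ell_*+\varepsilon$.
\item[(ii)] The table selects $u_k$ from quantized values of $\xi(kh-i\tau/m)$, $0\le i\le m$, and the resulting input satisfies $\liminf_{t\to\infty}\bar\ell(t)\ge\ell_*-\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\zeta_k=\xi(kh+\cdot)$ be the segment at time $kh$, and let $\ell_k$ be the time average of $\ell(\xi)$ over round $k$. Write $\EE_{\zeta,u}$ for expectation when $\zeta_0=\zeta$ and $u_0=u$. For every causal input and every bounded $J$ that is Lipschitz for $\|\cdot\|_*$, we have the Markov property
\begin{equation}\label{eq:markov}
\EE[\ell_k+J(\zeta_{k+1})\mid\cF_{kh}]=\EE_{\zeta,u}[\ell_0+J(\zeta_1)]\big|_{(\zeta,u)=(\zeta_k,u_k)} .
\end{equation}
Indeed, for a solution restarted at $kh$ from a segment with finitely many possible values, this follows from uniqueness and the independence of future increments. The general case follows by approximation and Lemma~\ref{lem:stab}(i).

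\emph{A discounted problem.} For a rational $\rho\in(0,1)$, put $J_0=0$ and
\[
\cQ_{i+1}(\zeta,u)=\EE_{\zeta,u}[\ell_0+\rho J_i(\zeta_1)],\qquad J_{i+1}(\zeta)=\max_u\cQ_{i+1}(\zeta,u).
\]
These functions are bounded and Lipschitz. By \eqref{eq:markov} and backward induction, $\cQ_i(\zeta,u)$ is the maximum of $\EE\sum_{k<i}\rho^k\ell_k$ over causal inputs with $u_0=u$. This set of inputs does not depend on $\zeta$. Lemma~\ref{lem:stab}(i) therefore shows that $\cQ_i$ and $J_i$ are Lipschitz in $\zeta$ with the constant $\Lambda=2CL_\ell/(\mu h)$, for all $i$ and $\rho$. They converge uniformly, with error at most $\rho^i/(1-\rho)$, to bounded $\Lambda$-Lipschitz functions satisfying $\cQ(\zeta,u)=\EE_{\zeta,u}[\ell_0+\rho J(\zeta_1)]$ and $J=\max_u\cQ$.

These limits can be computed to any precision at step functions $\zeta$ with rational breakpoints and values. To see this, apply the Euler scheme on $[0,h]$, with a step that divides $h$, $\tau$, and the breakpoints. By the usual Gronwall estimate, its mean-square error is at most an explicit constant times the step, uniformly in time. Replace its Gaussian and Poisson increments by rational variables with finitely many values that are close in mean square, and evaluate the coefficients approximately. This approximates the path in mean square, to any prescribed precision, by finitely many rational step functions with computable probabilities. Since $\ell$ and $J_i$ have known Lipschitz constants, induction on $i$ shows that $\cQ_i$ is computable, and hence so is $\cQ$.

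\emph{Long-run averages.} For a causal input, put $g_k=J(\zeta_k)-\cQ(\zeta_k,u_k)\ge0$. By \eqref{eq:markov},
\begin{equation}\label{eq:tele}
\EE\,\ell_k=\EE J(\zeta_k)-\EE J(\zeta_{k+1})+(1-\rho)\EE J(\zeta_{k+1})-\EE\,g_k .
\end{equation}
Lemma~\ref{lem:stab}(ii) gives $|\EE J(\zeta_{k+1})-J(0)|\le\Lambda C\sqrt{1+\tau}$. Choose $\rho$ so that $(1-\rho)\Lambda C\sqrt{1+\tau}\le\varepsilon/3$, and compute $\ell_*$ within $\varepsilon/3$ of $(1-\rho)J(0)$. Then the third term on the right of \eqref{eq:tele} is within $2\varepsilon/3$ of $\ell_*$. The first two terms telescope, so averaging over $k$ proves (i). It also proves (ii), provided that the table achieves $\EE\,g_k\le\varepsilon/3$ for all $k$.

\emph{The table.} Let $\Pi\zeta$ be the step function obtained by holding the samples $\zeta(-i\tau/m)$, rounded to the grid of mesh $1/m$. If some sample has norm greater than $m$, put $\Pi\zeta=0$ instead. The range of $\Pi$ is finite. By Lemma~\ref{lem:stab}(ii) and the inequalities of Chebyshev and Cauchy--Schwarz,
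\[
\EE\|\zeta_k-\Pi\zeta_k\|_*\le\frac{C\tau}{\sqrt m}+\frac{\sqrt{n(1+\tau)}}m+\frac{C^2\sqrt{(1+\tau)(m+1)}}m
\]
for all $k$ and all causal inputs. The three terms account for holding, rounding, and overflow. Choose $m$ so that $2\Lambda$ times the right-hand side is at most $\varepsilon/6$. For each $\zeta$ in the range of $\Pi$, compute an input $u(\zeta)$ with $\cQ(\zeta,u(\zeta))\ge J(\zeta)-\varepsilon/6$. With $u_k=u(\Pi\zeta_k)$, we obtain $\EE\,g_k\le\varepsilon/6+2\Lambda\EE\|\zeta_k-\Pi\zeta_k\|_*\le\varepsilon/3$.
\end{proof}

It follows that Theorem~\ref{thm:main} needs both the delay and the noise.

\begin{corollary}
For rational $\delta\in(0,1/2)$, the $\delta$-synthesis problem is decidable, in every dimension, for effectively given contractive DJDS with $\tau=0$, and for those with $G=0$ and $R=0$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:pos} with $\ell(\xi)=\sat(2x-1)$ and $\varepsilon<1/2-\delta$. Note that $\mathbf 1\{x\ge1\}\le\ell\le\mathbf 1\{x\ge\frac12\}$. If $\tau=0$, the table reads only $\xi(kh)$. If there is no noise, it generates a deterministic input sequence. In both cases its input is that of a sampled-state controller. Hence $(\mathrm N_\delta)$ gives $\ell_*\le\delta+\varepsilon<1/2$, whereas $(\mathrm Y_\delta)$ gives $\ell_*\ge1-\delta-\varepsilon>1/2$.
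\end{proof}

\section{An Example}
The simplest automaton already shows that information can remain valuable after the plant has forgotten it. Let $Q=\{q_{\rm in},q_+\}$ and $\Acc=\{q_+\}$, and let every letter of $\mathsf A$ fix both states, so that $\val(\cA)=0$. Take $|\FF|=128$, $\tau=6$, and $h=800$. By Lemma~\ref{lem:contr}, the system $\Sigma_\cA$ satisfies \eqref{eq:lyap} with $\kappa_0=1$ and $\kappa_1=0.03$. By the proof of Theorem~\ref{thm:embed}, every sampled-state controller reaches $\{x\ge\frac12\}$ and stays there with probability at most $1/128<0.01$. The expected long-run fraction of time in that set is at most $1/128+8/800<0.02$.

Now allow one additional exact measurement, that of $z$ at time $5$, and no other. With $b_0=1$ we have $\iota_0=0$, and \eqref{eq:hold} gives $\theta_0=\Theta(\e^5z(5))$. The controller thus learns both keys of round $0$. It selects $j_1$ as before and sends the letter $\wait$ with the token $\Enc(K_0^{j_1},q_+)$. From then on it keeps alternating the bit, sends $\wait$, and returns the displayed tokens. Then $q_k=q_+$ and $B_k=1$ for all $k\ge1$. By Lemma~\ref{lem:round}(iii), $x(t)\ge1$ for all $t\ge h$ with probability one.

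\end{document}
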